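# The Price of Blocks: A Tight log log Law for Block-Wise Random Bases in Federated Full-Parameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared random bases let federated clients describe a full-parameter update with a few thousand scalars. To make this affordable at scale, Ferret (Shu et al., 2025) cuts the model into $L$ blocks and gives each block its own bases. The saving in computation is known, but not the cost in communication: a scalar that used to move the whole model now moves one block. We determine this cost for Gaussian bases, with no assumption on the loss. **(I)** A Ferret update with $K$ dense bases can be reproduced *exactly in distribution* with at most $K+5L$ block-wise bases on average. **(II)** If $m$ dense bases can reach an arbitrary target set, then $O(L+m\min\{L,\log\log(1/\epsilon)\})$ block-wise bases can reach it to relative accuracy $\epsilon$, in any ambient dimension. **(III)** This bound is optimal up to an absolute constant, simultaneously in $m$, $L$ and $\epsilon$.

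## 1 Introduction

Federated full-parameter tuning of large language models is limited by bandwidth. Seed-based methods such as FedKSeed (Qin et al., 2024) and Ferret (Shu et al., 2025) therefore transmit only the coefficients of $K$ random vectors that every party can regenerate. For $d$ parameters, this regeneration costs $Kd$ operations. Ferret lowers the cost through **block-wise reconstruction**, in which each basis is supported on one of $L$ blocks.

What is lost in return has remained unclear. Shu et al. bound the block-wise reconstruction error, note that their bound is weaker than the dense one, and observe no degradation in experiments. Reconstruction error also cannot tell us which models are reachable, since for $K\ll d$ it is much larger than the update itself. We study **the number of bases needed to reach a good model**. For dense bases this is the intrinsic dimension $m$ of Li et al. (2018). Giving every block $m$ bases always suffices, but it multiplies communication by $L$ and cancels the computational saving. We know of no better bound for general losses.

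Our contributions are as follows:

- We give a **block-wise encoder that reproduces dense Ferret exactly**. It needs at most $5L$ extra scalars per message on average and allocates bases according to squared block norms (Thm. 1).
- Our main result is that **blocks cost at most a factor $\log\log(1/\epsilon)$**, plus $O(L)$ bases, for every target set and against every way of choosing dense coefficients (Thm. 2).
- We prove a **matching lower bound**, so neither term can be improved (Thm. 3).

## 2 Problem Setup

Write $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_L}$. A *target* is a nonempty closed set $S\subset\mathbb R^d$ with $0\notin S$. The main example is $S=\{x:\mathcal L(w_0+x)\le\ell\}$, for a pre-trained model $w_0$ and a continuous federated objective $\mathcal L$. For $0<\epsilon\le1/16$, put

$$S_\epsilon=\{y:\ \|y-x\|\le\epsilon\|x\|\text{ for some }x\in S\},\qquad \Lambda=\log_2\log_2(1/\epsilon).$$

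All bases are independent standard Gaussian vectors. Shu et al. use truncated Gaussian entries, which we do not treat. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Dense Bases.** Given $V\in\mathbb R^{d\times K}$, Ferret reconstructs a local update $\Delta$ as

$$\widetilde\Delta=K^{-1}VV^\top\Delta. \tag{1}$$

However the coefficients are chosen, the displacement of the model lies in the span of the bases used. Let $m(S)$ be the least $K$ for which the span of $K$ dense bases meets $S$ with probability at least $1/2$.

**Block-Wise Bases.** Block $l$ has its own stream $v_{l,1},v_{l,2},\ldots\in\mathbb R^{d_l}$. An allocation $\mathbf K=(K_1,\dots,K_L)$ uses $|\mathbf K|=\sum_lK_l$ scalars and can express the subspace

$$E(\mathbf K)=\prod_{l=1}^L\operatorname{span}(v_{l,1},\dots,v_{l,K_l}).$$

Let $b(S)$ be the least $K$ such that, with probability at least $1/2$, some allocation with $|\mathbf K|\le K$ has $E(\mathbf K)\cap S\ne\emptyset$. The allocation may depend on the bases, as Ferret's does over several rounds.

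The span of a matrix lies in the product of the spans of its row blocks. Hence the allocation $K_l=m(S)$ gives

$$b(S)\le L\,m(S). \tag{2}$$

This leads to our question:

> *How many more scalars can block-wise bases need than dense bases to do the same job?*

## 3 The Exact Block-Wise Encoder

We begin with the job of reproducing (1). Algo. 1 keeps Ferret's local training and block-wise decoder, and changes only how coordinates are computed.

For $\Delta\neq0$, put $\omega_l=\|\Delta_l\|/\|\Delta\|$ and $e_l=\Delta_l/\|\Delta_l\|$, with $e_l$ any unit vector if $\Delta_l=0$. A zero update needs no coordinates.

> **Algorithm 1.** Input: an update $\Delta$ and a dense budget $K$.
>
> **Step ①: Alignments.** Privately draw independent $\chi\sim\chi_K$ and $\xi\sim\mathcal N(0,I_L)$. Set $a=\chi\omega+(I-\omega\omega^\top)\xi$.
>
> **Step ②: Allocation.** In each block, compute $z_{l,k}=\langle v_{l,k},e_l\rangle$ for $k=1,2,\dots$. Stop at the first $K_l\ge2$ with $\sum_{k\le K_l}z_{l,k}^2\ge a_l^2$, and let $z_l=(z_{l,k})_{k\le K_l}$.
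>
> **Step ③: Coordinates.** Using only $a_l$ and $z_l$, choose a unit vector $\theta_l\in\mathbb R^{K_l}$ with $\langle\theta_l,z_l\rangle=a_l$. Send the seed, the counts $K_l$, and $\gamma_l=(\|\Delta\|\chi/K)\theta_l$.
>
> The receiver forms $\widehat\Delta_l=\sum_{k\le K_l}\gamma_{l,k}v_{l,k}$.

Step ① samples how well a dense reconstruction would have aligned with each block of $\Delta$. Step ② draws enough bases to match that alignment, which guarantees that $\theta_l$ exists.

## 4 Theoretical Analyses and Insights

We analyze Algo. 1 in Sec. 4.1, treat arbitrary choices of coefficients in Sec. 4.2, and discuss the scope of the results in Sec. 4.3.

### 4.1 Reconstruction Analysis

> **Theorem 1 (Exact Simulation).** For every $\Delta\ne0$ and $K\ge1$, the output $\widehat\Delta$ of Algo. 1 has the same distribution as $\widetilde\Delta$ in (1), and
> $$\mathbb E[K_l]\le K\frac{\|\Delta_l\|^2}{\|\Delta\|^2}+5 .$$

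The proof is in Appx. B.1. Three consequences follow.

*(a)* With fresh seeds for each client and round, the whole training trajectory has the same law as under dense Ferret. This holds for any losses, data heterogeneity and local optimizer.

*(b)* A message has at most $K+5L$ coordinates on average, and the expected reconstruction cost is at most $K\max_ld_l+5d$. For $K=4096$ and $194$ equal blocks, this means under $24\%$ more coordinates and over $150$ times fewer generated random numbers.

*(c)* The allocation follows $\|\Delta_l\|^2$. It differs from the rule $K_l\propto\sqrt{\|\Delta_l\|/\rho_l}$ in Prop. 2 of Shu et al., where $\rho_l$ is the entry variance. That rule minimizes an upper bound on the error.

### 4.2 Reachability Analysis

Dense bases can be used more efficiently than in (1). For example, clients can keep one seed and optimize its coefficients over many rounds. Our main theorem covers every such use.

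> **Theorem 2 (Price of Blocks).** For all block sizes, every target $S$ and every $0<\epsilon\le1/16$,
> $$b(S_\epsilon)\le C\big(L+m(S)\min\{L,\Lambda\}\big).$$
> Moreover, there is an allocation $\mathbf K$, independent of the bases, such that
> $$|\mathbf K|\le C\big(L\ln^2(2L)+m(S)\min\{L,\Lambda\}\big),\qquad \mathbb P\big(E(\mathbf K)\cap S_\epsilon\neq\emptyset\big)\ge\tfrac12 .$$

The proof is in Appx. B.2–B.4. We note three features.

*(a)* The bound involves neither $d$ nor any regularity of $S$.

*(b)* If $\mathcal L$ is $G$-Lipschitz and $\|x\|\le D$ on $S$, passing to $S_\epsilon$ raises the loss by at most $\epsilon GD$. The overhead is therefore doubly logarithmic in $GD$ divided by the permitted increase in loss.

*(c)* No reverse inequality holds. A single point supported in block 1 has $b(S)\le d_1$ and $m(S)=d$.

> **Theorem 3 (Optimality).** For all $m,L\ge1$ and $0<\epsilon\le1/16$, there are block sizes and a compact target $S$ with $m(S)\le m$ and
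> $$b(S_\epsilon)\ge c\big(L+m\min\{L,\Lambda\}\big).$$

The proof is in Appx. B.5. Since $b(S)\ge b(S_\epsilon)$, it also shows that (2) is tight up to a constant when no error is allowed.

The double logarithm has a simple explanation. A dense coefficient can spend its leading digits on one block and its later digits on another, whereas a block-wise coefficient cannot. Such a switch forces order $m$ new bases only when the new block uses about as many digits as all earlier blocks together. With $\log(1/\epsilon)$ digits, this can happen about $\log\log(1/\epsilon)$ times.

### 4.3 Scalability and Limitations

| Task | Dense bases | Block-wise bases |
|---|---|---|
| Reproduce one Ferret message | $K$ | at most $K+5L$ on average |
| Reach a worst-case target to accuracy $\epsilon$ | $m$ (exactly) | $\Theta(L+m\min\{L,\log\log(1/\epsilon)\})$ |
| Reach a worst-case target exactly | $m$ | $\Theta(mL)$ |

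Thm. 1 is algorithmic. Thm. 2 shows that good coefficients exist, but gives no efficient way to find them. We count real scalars rather than bits and have not optimized constants.

We do not use the convergence theorem of Shu et al. (their Thm. 4). Its proof treats reconstruction as preserving the second moment, whereas (1) satisfies $\mathbb E\|\widetilde\Delta\|^2=(1+\frac{d+1}{K})\|\Delta\|^2$.

## 5 Conclusion

Block-wise reconstruction costs only $O(L)$ extra scalars per message when the aim is to reproduce dense Ferret. Against the best possible use of dense bases, its worst-case price is a factor $\Theta(\min\{L,\log\log(1/\epsilon)\})$ and an additive $\Theta(L)$. Extensions to non-Gaussian bases and an empirical study of Algo. 1 are left for future work.

## References

- Aghajanyan, Gupta, Zettlemoyer. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. *ACL*, 2021.
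- Amelunxen, Lotz, McCoy, Tropp. Living on the edge. *Inf. Inference*, 2014.
- Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- Cheng, Eslamian, Cheng, Zargham, Cheng. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597, 2026.
- Dasgupta, Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.
- Davidson, Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Eftekhari, Yap, Rozell, Wakin. The restricted isometry property for random block diagonal matrices. *ACHA*, 2015.
- Eldan, Kindler, Lifshitz, Minzer. Isoperimetric inequalities made simpler. arXiv:2204.06686, 2022.
- El Gamal, van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Trans. Inf. Theory*, 1981.
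- Erdős. Representations of real numbers as sums and products of Liouville numbers. *Michigan Math. J.*, 1962.
- Gressmann, Eaton-Rosen, Luschi. Improving neural network training in low dimensional random bases. *NeurIPS*, 2020.
- Halko, Martinsson, Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- Harsha, Jain, McAllester, Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- Klartag, Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- Larsen, Fort, Becker, Ganguli. How many degrees of freedom do we need to train deep networks. *ICLR*, 2022.
- Li, Farkhoor, Liu, Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.
- Lorden. On excess over the boundary. *Ann. Math. Statist.*, 1970.
- Melas-Kyriazi, Wang. Intrinsic gradient compression for federated learning. arXiv:2112.02656, 2021.
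- Monajemi, Donoho. Sparsity/undersampling tradeoffs in anisotropic undersampling. arXiv:1702.03062, 2018.
- Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- Qin et al. Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes. *ICML*, 2024.
- Schechtman. A remark concerning the dependence on ε in Dvoretzky's theorem. *GAFA Seminar Notes*, 1989.
- Shestakov, Aletov, Beznosikov. On Johnson–Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989, 2026.
- Shu, Hu, Ng, Low, Yu. Ferret: Federated full-parameter tuning at scale for large language models. *ICML*, 2025. arXiv:2409.06277.
- Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *GAFA*, 1993.

## Appendix A Related Work

**Block-Wise Random Projection.** Gressmann et al. (2020) found empirically that separate bases for separate parts of a network help training. Shu et al. (2025), the closest work, bound the running time and single-update error of this construction. Shestakov et al. (2026) prove norm preservation for per-layer sketches. In compressed sensing, block-diagonal matrices have restricted isometry guarantees (Eftekhari et al., 2015) and shifted finite-size phase transitions (Monajemi & Donoho, 2018). These guarantees concern fixed vectors or structured signals, while Thms. 2 and 3 concern all targets.

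**Intrinsic Dimension.** Li et al. (2018) introduced this quantity, Aghajanyan et al. (2021) measured it for language models, and Melas-Kyriazi & Wang (2021) used it for federated compression. Larsen et al. (2022) and Cheng et al. (2026) analyze it through Gaussian width and statistical dimension (Amelunxen et al., 2014). Those tools guarantee an intersection only for convex sets. Our proof uses relative entropy at several noise levels instead.

**Techniques.** Algo. 1 is a form of channel simulation with shared randomness (Harsha et al., 2010). Lemma 1 borrows the combination of random restrictions and hypercontractivity from Eldan et al. (2022). Klartag & Regev (2011) used hypercontractivity to sample sets by random subspaces. The increment estimate in Lemma 3 is due to Schechtman (1989). Our second-moment argument is a multi-scale relative of the mutual covering lemma (El Gamal & van der Meulen, 1981). The lower bound is modeled on Liouville numbers, a thin set whose translates still intersect (Erdős, 1962).

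## Appendix B Proofs

Let $\nu$ denote standard Gaussian measure, and let $\|\cdot\|_p$ denote the norm of $L^p(\nu)$. We use the following published results.

**Fact 1 (Nelson, 1973; Borell, 1982).** Let $G,G'$ be jointly Gaussian vectors, each standard, and let $\phi,\psi\ge0$.

1. If the cross-covariance has operator norm at most $\rho$, then $\mathbb E[\phi(G)\psi(G')]\le\|\phi\|_{1+\rho}\|\psi\|_{1+\rho}$.
2. If the cross-covariance is diagonal with entries in $[0,1/2]$, then $\mathbb E[\phi(G)\psi(G')]\ge(\mathbb E\sqrt{\phi(G)})^2(\mathbb E\sqrt{\psi(G')})^2$.

**Fact 2 (Talagrand, 1993).** For $F:\{0,1\}^n\to\{0,1\}$, let $s_F(x)$ count the coordinates whose flip changes $F(x)$. Under the uniform measure, $\operatorname{Var}F\le C\,\mathbb E[F\sqrt{s_F}]$.

### B.1 Proof of Thm. 1

Let $e=\Delta/\|\Delta\|$. Split each column of $V$ into its component along $e$ and an independent orthogonal remainder. This gives

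$$\widetilde\Delta\overset{d}{=}\frac{\|\Delta\|\chi}{K}(\chi e+g),\qquad g\sim\mathcal N(0,I-ee^\top)\text{ independent of }\chi\sim\chi_K. \tag{3}$$

In Algo. 1, all $K_l$ and $\theta_l$ are functions of $\chi$, $\xi$ and the $z_{l,k}$. These variables are independent of the remainders $v_{l,k}-z_{l,k}e_l$. Conditionally on them,

$$\sum_k\theta_{l,k}v_{l,k}=a_le_l+g_l,$$

where the $g_l\sim\mathcal N(0,I-e_le_l^\top)$ are independent.

Let $U\in\mathbb R^{d\times L}$ have columns $e_l$, padded with zeros, so that $U\omega=e$. Then $Ua+(g_l)_l-\chi e$ is a centered Gaussian vector independent of $\chi$, with covariance

$$U(I-\omega\omega^\top)U^\top+I-UU^\top=I-ee^\top.$$

Thus $\widehat\Delta$ has the law (3).

By Wald's identity and Lorden (1970), a sum of i.i.d. nonnegative variables $X_k$ of mean $1$ passes a level $x\ge0$ after at most $x+\mathbb EX_1^2$ terms on average. Taking $X_k=z_{l,k}^2$, and adding one for the requirement $K_l\ge2$, gives $\mathbb E[K_l\mid a]\le a_l^2+4$. Finally, $\mathbb Ea_l^2=K\omega_l^2+1-\omega_l^2$. ∎

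### B.2 Amplifying a Small Success Probability

We first show that an exponentially small success probability will suffice for Thm. 2.

**Lemma 1.** Let $\mathcal A$ be a Borel family of subspaces of $\mathbb R^n$ that is closed under enlargement. Let $\mu_k$ be the probability that the span of $k$ Gaussian vectors belongs to $\mathcal A$. If $\mu_K\ge e^{-B}$, then

$$1-\mu_k\le e^{-c\sqrt k}\qquad\text{for all }k\ge C(K+B+1).$$

*Proof.* We may assume $\{0\}\notin\mathcal A$, and we set $\mu_k=0$ for $k\le0$. Put $\beta_k=\ln(1/\mu_k)$ and $f(V)=\mathbf 1\{\operatorname{span}V\in\mathcal A\}$.

Let $V\in\mathbb R^{n\times k}$ be Gaussian. Obtain $V^\delta$ by resampling each column independently with probability $\delta$. With $u$ uniform on the unit sphere of $\mathbb R^k$, define

$$\mathrm{NS}(\delta)=\mathbb P\big(f(V)=1,\ f(V^\delta)=0\big),\qquad p(V)=f(V)\,\mathbb P_u\big(f(V(I-uu^\top))=0\big).$$

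**Step 1: Noise sensitivity and deletion.** Let $\mathcal I$ be the set of resampled indices and $V'$ an independent copy of $V$. For $x\in\{0,1\}^{\mathcal I}$, let $V_x$ take column $i$ from $V'$ when $i\in\mathcal I$ and $x_i=1$, and from $V$ otherwise. If $\bar x$ is the complement of $x$, then given $\mathcal I$ the pair $(V_x,V_{\bar x})$ has the law of $(V,V^\delta)$.

Given $(\mathcal I,V,V')$, the function $F(x)=f(V_x)$ satisfies

$$\mathbb P_x\big(F(x)=1,F(\bar x)=0\big)\le\min\{\mathbb EF,1-\mathbb EF\}\le2\operatorname{Var}F.$$

If replacing a column changes $f$ from $1$ to $0$, then so does deleting it. Fact 2 therefore gives $\mathrm{NS}(\delta)\le C\,\mathbb E\sqrt{N_{\mathcal I}(V)}$, where $N_{\mathcal I}(V)$ counts the columns in $\mathcal I$ whose deletion changes $f$ from $1$ to $0$.

For a Haar orthogonal matrix $Q$, we have $VQ\overset d=V$ and $\mathbb E_{Q,\mathcal I}N_{\mathcal I}(VQ)=\delta k\,p(V)$. By Jensen's inequality,

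$$\mathrm{NS}(\delta)\le C\sqrt{\delta k}\;\mathbb E\sqrt{p(V)}. \tag{4}$$

**Step 2: Deleting several directions.** Fix an integer $i\ge1$ and a matrix $V$ with $p=p(V)\ge e^{-i}$. The directions $u$ counted by $p$ form a cone $A\subset\mathbb R^k$ with $\nu(A)=p$.

Let $G\in\mathbb R^{k\times i^2}$ be Gaussian, and let $Z=\mathbb E_\theta\mathbf 1_A(G\theta)$ for a uniform unit vector $\theta$. Then $\mathbb EZ=p$. Let $\rho$ be the inner product of two independent copies of $\theta$. Fact 1.1 and the bound $\mathbb Ee^{\lambda\rho}\le e^{\lambda^2/(2i^2)}$ give

$$\mathbb EZ^2\le\mathbb E\,p^{2/(1+|\rho|)}\le p^2\,\mathbb Ee^{2i|\rho|}\le2e^2p^2.$$

So $\operatorname{span}G$ meets $A$ with probability at least $1/(2e^2)$. When it does, $f(V\Pi)=0$, where $\Pi$ projects onto $(\operatorname{span}G)^\perp$.

Now average over $V$. Since $f(V\Pi)\le f(V)$ and $\mathbb Ef(V\Pi)=\mu_{k-i^2}$, we get

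$$\mu_k-\mu_{k-i^2}\ge c\,\mathbb P\big(p(V)\ge e^{-i}\big).$$

Consequently,

$$\mathbb E\sqrt p\le\sum_{i\ge1}e^{(1-i)/2}\,\mathbb P(p\ge e^{-i})\le C\max_{i\ge1}e^{-i/4}(\mu_k-\mu_{k-i^2}).$$

Together with (4), this shows that some integer $j\ge1$ satisfies

$$\mu_k-\mu_{k-j}\ge c\,e^{\sqrt j/4}\,\frac{\mathrm{NS}(\delta)}{\sqrt{\delta k}}. \tag{5}$$

**Step 3: Rare events are noise sensitive.** We claim that there are absolute constants $c_0>0$ and $C_0\ge7$ such that

$$C_0\le\beta_k\le c_0k\quad\Longrightarrow\quad \mathrm{NS}(\delta)\ge\mu_k/2\ \text{ for some }\delta\le C/\beta_k. \tag{6}$$

Put $\varphi(\rho)=\mathbb E[f(V)f(V^{1-\rho})]/\mu_k$. Given that exactly $r\le k/300$ columns are kept, the numerator is $\|h\|_2^2$, where $h$ is the conditional expectation of $f$ given the first $r$ columns.

Let $O,O'\in\mathbb R^{k\times r}$ be independent uniform orthonormal frames. For each fixed $O$, rotation invariance gives $\mathbb E[f(V)\mid VO]=h(VO)$. By Cauchy–Schwarz,

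$$\|h\|_2^2=\mathbb E\big[f(V)\,\mathbb E_Oh(VO)\big]\le\sqrt{\mu_k}\,\big(\mathbb E[h(VO)h(VO')]\big)^{1/2}.$$

A union bound over two $1/4$-nets gives $\mathbb P(\|O^\top O'\|>1/2)\le81^re^{-k/32}\le e^{-k/64}$. For such frames, the expectation over $V$ in the last factor is at most $\mu_k$. For all other frames, Fact 1.1 bounds it by $\|h\|_{3/2}^2\le\mu_k^{4/3}$. Hence

$$\|h\|_2^2\le\mu_k\big(\mu_k^{1/3}+e^{-k/64}\big)^{1/2}.$$

With $\rho_0=1/600$, more than $k/300$ columns are kept with probability at most $e^{-ck}$. For suitable $c_0,C_0$ it follows that

$$\varphi(\rho_0)\le e^{-\beta_k/6}+2e^{-ck}\le e^{-\beta_k/7}.$$

By the Efron–Stein decomposition, $\varphi$ is a polynomial whose coefficients are nonnegative and sum to $1$. Jensen's inequality gives $\varphi(\rho_0^s)\le\varphi(\rho_0)^s$ for $0<s\le1$. Take $s=7/\beta_k$ and $\delta=1-\rho_0^s\le C/\beta_k$. Then $\mathrm{NS}(\delta)\ge(1-1/e)\mu_k$, proving (6).

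**Step 4: Constant probability.** Let $M=\lceil C_1(K+B+1)\rceil$ for a large absolute constant $C_1$, and suppose that $\beta_{2M}\ge C_0$. Then (6) applies to every $k\in[M,2M]$. Since $e^{\sqrt j/4}\ge cj$, (5) provides $j\ge1$ with

$$\mu_{k-j}\le(1-x)\mu_k,\qquad x=c_1j\sqrt{\beta_k/k},$$

where $c_1$ is absolute. Necessarily $x\le1$, so $j\le\sqrt{2M}/c_1\le M/2$. Also,

$$\sqrt{\beta_{k-j}}\ge\sqrt{\beta_k+x}\ge\sqrt{\beta_k}+\frac{c_1j}{3\sqrt{2M}}.$$

Iterate from $2M$ until the index first falls below $M$. The final index $k'$ is at least $M/2\ge K$, yet $\beta_{k'}\ge c_1^2M/18>B$. This contradicts $\mu_K\ge e^{-B}$. Hence $\mu_{2M}\ge e^{-C_0}$.

**Step 5: High probability.** Let $k\ge4M$ and $i\in[k/2,k]$. Apply (5) with $i$ columns and $\delta=1$, for which $\mathrm{NS}(1)=\mu_i(1-\mu_i)$. Some $j\ge1$ then satisfies

$$1-\mu_{i-j}\ge(1-\mu_i)\Big(1+\frac{ce^{\sqrt j/4}}{\sqrt k}\Big)\ge(1-\mu_i)\exp\Big(\frac{c'\min\{j,k\}}{\sqrt k}\Big).$$

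The last inequality holds for a small absolute $c'$, because $e^y-1\le ye^y$ and $\min\{j,k\}/\sqrt k\le\sqrt j$. Iterating from $k$ until the index falls below $k/2$ gives $1\ge(1-\mu_k)e^{c'\sqrt k/2}$. ∎

**Lemma 2.** Let $T\subset\mathbb R^d$ be $\sigma$-compact, and suppose that $\mathbb P(E(\mathbf K)\cap T\ne\emptyset)\ge e^{-B}$ for a fixed allocation $\mathbf K$. Then $b(T)\le C(|\mathbf K|+B+L)$. Moreover, some fixed allocation of size at most $C(|\mathbf K|+B+L\ln^2(2L))$ meets $T$ with probability at least $1/2$.

*Proof.* Call a tuple of subspaces $(F_1,\dots,F_L)$ *good* if its product meets $T$. For positive integers $n_l,\dots,n_L$, call $(F_1,\dots,F_{l-1})$ *$(n_l,\dots,n_L)$-good* if appending the span of $K_l$ Gaussian vectors gives an $(n_{l+1},\dots,n_L)$-good tuple with probability at least $e^{-n_l}$. Enlarging any subspace preserves goodness.

Let $q(F_1,\dots,F_l)$ be the probability that completing the tuple with such random spans gives a good tuple. Then

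$$q(F_1,\dots,F_l)\le\sum_{n_{l+1},\dots,n_L}\mathbf 1\{(F_1,\dots,F_l)\text{ is }(n_{l+1},\dots,n_L)\text{-good}\}\prod_{i>l}e^{1-n_i}.$$

This follows by backward induction: average over $F_l$, and note that every positive probability lies in $[e^{-n},e^{1-n}]$ for some integer $n\ge1$.

In particular, the empty tuple is $\mathbf n$-good for some $\mathbf n$. Choose one with $|\mathbf n|$ minimal. Since $\sum_{n\ge1}e^{-n/2}\le e^{1/2}$, the case $l=0$ gives $e^{-B}\le e^{3L/2-|\mathbf n|/2}$. Thus $|\mathbf n|\le2B+3L$.

Process the blocks in order. In block $l$, draw bases until their span $F_l$ makes $(F_1,\dots,F_l)$ an $(n_{l+1},\dots,n_L)$-good tuple, and let $\tau_l$ be the number drawn. Conditionally on the earlier blocks, Lemma 1 gives

$$\mathbb P(\tau_l>k)\le e^{-c\sqrt k}\qquad\text{for }k\ge C(K_l+n_l).$$

The final product meets $T$, and $\mathbb E\sum_l\tau_l\le C(|\mathbf K|+|\mathbf n|)$. Markov's inequality proves the first claim. For the second, give block $l$ a total of $\lceil C(K_l+n_l+\ln^2(2L))\rceil$ bases and take a union bound. ∎

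### B.3 The Information in a Dense Subspace

**Lemma 3.** Let $V\in\mathbb R^{d\times m}$ be Gaussian, $\theta(V)$ a measurable unit vector, and $\mathcal G$ an event of probability at least $1/4$. Let $X$ have the law of $V\theta(V)$ given $\mathcal G$. For $0<s\le1/2$, let $Y=e^{-s}X+\sqrt{1-e^{-2s}}\,G$ with $G\sim\nu$ independent. Then

$$\mathrm{KL}(Y\,\|\,\nu)\le Cm\ln(1/s).$$

*Proof.* Put $t=\sqrt s$, let $g$ be the density of $Y$ with respect to $\nu$, and fix $N\ge Cm\ln(1/s)$ with $C$ large. The set $A=\{g\ge e^N\}$ has $\nu(A)\le e^{-N}$. It suffices to show that $\mathbb P(Y\in A)\le Ce^{-cN}$ and to integrate this tail. We may assume $\nu(A)>0$.

Define

$$H(x)=\mathbb P\big(e^{-s}x+\sqrt{1-e^{-2s}}\,G\in A\big),\qquad u=\Phi^{-1}\circ H,$$

where $\Phi$ is the normal distribution function. By the Neyman–Pearson lemma for two shifted Gaussians, $u$ is Lipschitz with constant $(e^{2s}-1)^{-1/2}\le1/t$.

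Let $\mathcal N_i$ be a $t2^{-i}$-net of the unit sphere of $\mathbb R^m$ with at most $(3\cdot2^i/t)^m$ points. For each fixed unit $\theta$, we have $\mathbb EH(V\theta)=\nu(A)$. Therefore, except with probability $(3/t)^me^{-N/2}\le e^{-N/4}$, every $\theta\in\mathcal N_0$ satisfies $H(V\theta)\le e^{-N/2}$. Since $N$ is large, this implies $u(V\theta)\le-\frac34\sqrt N$.

For unit vectors $\theta,\theta'$, the vectors $V(\theta+\theta')$ and $V(\theta-\theta')$ are independent. Given the first, $u(V\theta)-u(V\theta')$ is an odd, $(1/t)$-Lipschitz function of the second. Gaussian concentration gives

$$\mathbb P\big(u(V\theta)-u(V\theta')>x\big)\le\exp\Big(-\frac{t^2x^2}{2\|\theta-\theta'\|^2}\Big).$$

Link each point of $\mathcal N_{i+1}$ to a nearest point of $\mathcal N_i$. The probability that some link at some level $i$ has increment above $\frac1{16}(\frac34)^i\sqrt N$ is at most

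$$\sum_{i\ge0}(6\cdot2^i/t)^m\exp\big(-N(9/4)^i/512\big)\le e^{-cN}.$$

Outside these exceptional events, summing along links and using continuity gives $\sup_\theta u(V\theta)\le-\sqrt N/2$. Hence $\sup_\theta H(V\theta)\le e^{-N/8}$ there, and

$$\mathbb P(Y\in A)=\mathbb EH(X)\le4\,\mathbb E\sup_\theta H(V\theta)\le Ce^{-cN}.\qquad∎$$

### B.4 Proof of Thm. 2

Write $m=m(S)$. By (2), it suffices to prove both bounds with $\Lambda$ in place of $\min\{L,\Lambda\}$. If $d<36m$, the allocation $K_l=d_l$ works, so assume $d\ge36m$.

Let $T=\{\lambda y:\lambda>0,\ y\in S_\epsilon\}$. This set is $\sigma$-compact, and a subspace meets $T$ exactly when it meets $S_\epsilon$.

**Step 1: A random solution at several resolutions.** A Gaussian $V\in\mathbb R^{d\times m}$ has least singular value at least $\sqrt d-\sqrt m-2\ge\sqrt d/2$ with probability at least $1-e^{-2}$ (Davidson & Szarek, 2001). Let $\mathcal G$ be the event that this holds and $\operatorname{span}V$ meets $S$. Then $\mathbb P(\mathcal G)\ge1/4$.

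On $\mathcal G$, measurably select a unit vector $\theta(V)$ such that $V\theta(V)$ is a positive multiple of a point of $S$. This is possible because the set of admissible pairs $(V,\theta)$ is $\sigma$-compact. Let $X$ be as in Lemma 3, so that $\|X\|\ge\sqrt d/2$.

Let $Y(s)$ be the Ornstein–Uhlenbeck process started at $X$, whose time-$s$ transition is $x\mapsto e^{-s}x+\sqrt{1-e^{-2s}}\,G$. Put

$$s_j=2^{-2^j},\qquad Y^j=Y(s_j),\qquad 0\le j\le J,$$

where $J$ is least with $s_J\le\epsilon^2/32$. Then $J\le\Lambda+3$. A larger $j$ corresponds to less noise.

With probability at least $1/2$, the noise $G$ in $Y^J$ has $\|G\|^2\le2d$. In that case,

$$\frac{\|Y^J-e^{-s_J}X\|}{\|e^{-s_J}X\|}\le2\sqrt{s_J}\cdot\frac{\sqrt{2d}}{\sqrt d/2}\le\epsilon.$$

Thus $\mathbb P(Y^J\in T)\ge1/2$.

**Step 2: Charging information to blocks.** Let $\mathbb P$ be the law of $(Y^0,\dots,Y^J)$, and let $\mathbb Q$ be its law when $X\sim\nu$. Order the block variables $Y^j_l$ first by increasing $j$ and then by $l$. Let $q_{j,l}$ be the ratio of the conditional densities of $Y^j_l$, given all earlier variables, under $\mathbb P$ and $\mathbb Q$.

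Under both laws, $Y^0,\dots,Y^{j-1}$ are generated from $Y^j$ by the same kernel. The chain rule and Lemma 3 give

$$\sum_{i\le j}\sum_l\mathbb E\ln q_{i,l}=\mathrm{KL}(Y^j\,\|\,\nu)\le Cm2^j.$$

Every summand is nonnegative. The negative part of $\ln q_{j,l}$ has mean at most $1$, because $q\ln(1/q)\le1$. Hence $\sum_l\mathbb E\ln^+q_{j,l}\le Cm2^j+L$. Define

$$\kappa_l=\Big\lceil\max_{j\le J}2^{-j}\ln^+q_{j,l}\Big\rceil.$$

Bounding the maximum by the sum gives $\mathbb E\sum_l\kappa_l\le Cm(J+1)+3L$. This is where the double logarithm enters.

By Markov's inequality, there is an integer $M\le C(L+m\Lambda)$ with $\mathbb P(\sum_l\kappa_l\le M)\ge3/4$. At most $2^{M+L}$ nonnegative integer vectors have sum at most $M$. So some fixed $\mathbf k$ with $|\mathbf k|\le M$ satisfies

$$\mathbb P(\mathcal E)\ge2^{-M-L-2},\qquad\mathcal E=\{\boldsymbol\kappa=\mathbf k,\ Y^J\in T\}. \tag{7}$$

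For $\mathbf j\in\{0,\dots,J\}^L$, put $Y^{\mathbf j}=(Y_l^{j_l})_l$ and $N(\mathbf j)=\sum_l2^{j_l+1}k_l$. We claim that every $\psi\ge0$ satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\psi(Y^{\mathbf j})\big]\le e^{N(\mathbf j)}\int\psi\,d\nu. \tag{8}$$

Call $Y_l^j$ *retained* if $j\le j_l$, and write the expectation as an integral against the successive conditional kernels. On $\mathcal E$, the $\mathbb P$-kernel of a retained variable is at most $e^{2^jk_l}$ times its $\mathbb Q$-kernel. Make these replacements and then drop $\mathbf 1_{\mathcal E}$. The total factor is at most $e^{N(\mathbf j)}$.

The remaining kernels define a probability law. Under $\mathbb Q$ the blocks are independent Markov chains, so the $\mathbb Q$-kernel of $Y^j_l$ depends only on $Y^{j-1}_l$, or on nothing if $j=0$. The retained variables therefore have their $\mathbb Q$-law. In particular $Y^{\mathbf j}\sim\nu$, which proves (8).

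**Step 3: An $L^2$ bound.** Let $f$ be the density of $Y^J$ with respect to $\nu$. Put

$$a(y)=\mathbb P(\mathcal E\mid Y^J=y),\qquad F=fa,$$

taking $a=0$ outside $T$. Then $\int F\,d\nu=\mathbb P(\mathcal E)$. By (8) with $\mathbf j=(J,\dots,J)$, the function $F$ is essentially bounded.

Let $P_{\mathbf u}$ be the self-adjoint Ornstein–Uhlenbeck operator that runs for time $u_l$ in block $l$. Given $\mathbf u$ with positive entries, let $j_l$ be the least $j\le J$ with $4s_j\le u_l$, or $J$ if there is none. Put $\sigma_l=s_{j_l}-s_J$. Then

$$4\sigma_l\le u_l,\qquad2^{j_l+1}\le\max\{2,\ 4\log_2(4/u_l)\}, \tag{9}$$

where the second bound holds because $4s_{j_l-1}>u_l$ whenever $j_l\ge1$.

Obtain $Y'$ from $Y^{\mathbf j}$ by running a fresh process for time $u_l-\sigma_l$ in block $l$. Given $Y^J=y$, we can write

$$Y^{\mathbf j}_l=e^{-\sigma_l}y_l+\sqrt{1-e^{-2\sigma_l}}\,G_l,\qquad Y'_l=e^{-u_l}y_l+\sqrt{1-e^{-2u_l}}\,G'_l,$$

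where $G_l$ is an independent dummy vector if $\sigma_l=0$. The cross-covariance of $G$ and $G'$ is diagonal and nonnegative. Its squared entries are

$$\frac{e^{2\sigma_l}-1}{e^{2u_l}-1}\le\frac{\sigma_l}{u_l}\le\frac14.$$

Let $\phi(G)=\mathbb P(\mathcal E\mid Y^J=y,G)$. Since $0\le\phi\le1$, we have $\mathbb E\sqrt\phi\ge a(y)$. The fresh noise is independent of the original process, so Fact 1.2 gives, for $\psi\ge0$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\psi(Y')^2\mid Y^J=y\big]=\mathbb E\big[\phi(G)\psi(Y')^2\mid Y^J=y\big]\ge a(y)^2\big(P_{\mathbf u}\psi(y)\big)^2.$$

Use Jensen's inequality, and then apply (8) to $P_{\mathbf u-\boldsymbol\sigma}(\psi^2)$:

$$\langle P_{\mathbf u}F,\psi\rangle^2=\big(\mathbb E[a(Y^J)P_{\mathbf u}\psi(Y^J)]\big)^2\le\mathbb E\big[\mathbf 1_{\mathcal E}\psi(Y')^2\big]\le e^{N(\mathbf j)}\|\psi\|_2^2.$$

Taking $\psi=P_{\mathbf u}F$ yields

$$\|P_{\mathbf u}F\|_2^2\le e^{N(\mathbf j)}. \tag{10}$$

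**Step 4: The second moment.** Set $K_l=12k_l+3$, and let $W_l$ contain the first $K_l$ bases of block $l$. For independent uniform unit vectors $\theta_l\in\mathbb R^{K_l}$, define

$$Z=\mathbb E_\theta\,F(W_1\theta_1,\dots,W_L\theta_L).$$

Then $\mathbb EZ=\mathbb P(\mathcal E)$, and $Z>0$ implies that $E(\mathbf K)$ meets $T$.

Take an independent copy $\theta'$. Put $\rho_l=\langle\theta_l,\theta'_l\rangle$ and $u_l=\frac12\ln(1/|\rho_l|)$. Given $\theta,\theta'$, the vectors $W_l\theta_l$ and $W_l\theta_l'$ are standard Gaussians with correlation $\rho_l$. Let $F_{\mathbf n}$ be the Hermite component of $F$ with degree $n_l$ in block $l$. Then

$$\mathbb EZ^2=\mathbb E_\rho\sum_{\mathbf n}\|F_{\mathbf n}\|_2^2\prod_l\rho_l^{n_l}\le\mathbb E_\rho\|P_{\mathbf u}F\|_2^2.$$

Since $u_l\ge(1-\rho_l^2)/4$, (9) gives $2^{j_l+1}\le16+6\ln\frac1{1-\rho_l^2}$. The $\rho_l$ are independent, with densities on $[-1,1]$ at most

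$$\tfrac12\sqrt{K_l}\,(1-\rho^2)^{(K_l-3)/2}=\tfrac12\sqrt{K_l}\,(1-\rho^2)^{6k_l}.$$

By (10),

$$\mathbb EZ^2\le\prod_le^{16k_l}\,\mathbb E(1-\rho_l^2)^{-6k_l}\le\prod_le^{16k_l}\sqrt{K_l}\le e^{C(M+L)}.$$

With (7), this gives

$$\mathbb P\big(E(\mathbf K)\cap T\neq\emptyset\big)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-C(M+L)}.$$

Since $|\mathbf K|\le12M+3L$ and $M\le C(L+m\Lambda)$, Lemma 2 proves both assertions. ∎

### B.5 Proof of Thm. 3

**A target needing $cL$ bases.** Take $d_l=1$ and $S=\{x:\|x\|=1,\ \sum_l|x_l|\ge\sqrt L/4\}$. For $L\le16$, this is the whole sphere. For $L>16$, Markov's and Chebyshev's inequalities show that a Gaussian $g$ satisfies $\|g\|\le2\sqrt L$ and $\sum_l|g_l|\ge L/2$ with probability at least $1/2$. Thus $m(S)=1$.

Every $y\in S_\epsilon$ has $\sum_l|y_l|\ge3\sqrt L/16$ and $\|y\|\le17/16$. It therefore has at least $(3/17)^2L$ nonzero blocks, each of which needs a basis.

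**A target needing $cm$ bases when $m>2L$.** Take $d_1=m-L+1$ and all other $d_l=1$. Let $S=\{x\}$ for a unit vector $x$ in block 1, so that $m(S)\le d=m$. The squared projection of $x$ onto $\lfloor d_1/4\rfloor$ bases has mean at most $1/4$. It reaches $1-\epsilon^2$ with probability less than $1/2$, so $b(S_\epsilon)\ge m/8$.

These two examples prove the theorem when $m<10$, when $L\ge m\Lambda$, or when $\Lambda$ is bounded by an absolute constant. We now assume that none of these holds.

**The construction.** Put $n=\lfloor m/2\rfloor$, $R_1=300$ and $R_{l+1}=R_l^{11}$. Let $H\le L$ be largest with $R_{H+1}\le\epsilon^{-1/4}$. Then

$$c\min\{L,\Lambda\}\le H\le\Lambda.$$

Give the first $H$ blocks dimension $n$ and the others dimension $1$, so that $d\le2m\Lambda\le m/\epsilon$.

For $l\le H$, let $\mathcal N_l$ be a maximal $R_l^{-3}$-separated subset of the shell

$$\{z\in\mathbb R^n:\ 1/(2R_l)\le\|z\|\le2R_l\}.$$

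A volume comparison gives $|\mathcal N_l|\le(5R_l^4)^n$. Define

$$S=\Big\{x:\ \operatorname{dist}(x_l,\mathcal N_l)\le1/R_{l+1}\text{ for all }l\le H,\quad\|(x_l)_{l>H}\|\le8\epsilon^{-1/2}\Big\}.$$

This set is compact and does not contain $0$.

**Dense bases reach $S$.** Let $A_l$ be the row blocks of $V/\sqrt m$, for a Gaussian $V\in\mathbb R^{d\times m}$. For $l\le H$ and any fixed $\theta\neq0$,

$$\mathbb E\|A_l\|\le2,\qquad\mathbb E\|A_l^\dagger\|\le\frac{em}{m-n}\le2e,\qquad\mathbb E\frac{\|\theta\|}{\|A_l\theta\|}\le\sqrt{\frac m{n-2}}\le2.$$

The first two bounds are in Halko et al. (2011, Props. 10.1–10.2). The third follows from the inverse moment of $\chi_n^2$.

Start with a fixed unit vector $\theta_0$. Suppose that $\theta_{l-1}$ depends only on $A_1,\dots,A_{l-1}$ and has norm in $[1/2,2]$. Except with probability $10/R_l$, all three quantities above, with $\theta=\theta_{l-1}$, are at most $R_l$. Then $A_l\theta_{l-1}$ lies in the shell, within $R_l^{-3}$ of some $z_l\in\mathcal N_l$. Set

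$$\theta_l=\theta_{l-1}+A_l^\dagger(z_l-A_l\theta_{l-1}).$$

This gives $A_l\theta_l=z_l$ and $\|\theta_l-\theta_{l-1}\|\le R_l^{-2}$, so the norms stay in $[1/2,2]$. Later corrections preserve the earlier constraints, since

$$\|A_l\theta_H-z_l\|\le2R_lR_{l+1}^{-2}\le1/R_{l+1}.$$

The remaining rows are independent of $\theta_H$, and their product with $\theta_H$ has mean squared norm at most $4d/m\le4/\epsilon$. The last constraint in $S$ thus fails with probability at most $1/16$. The total failure probability is below $1/2$, so $m(S)\le m$.

**Each of the first $H$ blocks needs $n/2$ bases.** Every $x\in S$ has $\|x\|\le9\epsilon^{-1/2}$, and hence $\epsilon\|x\|\le1/R_{H+1}$. If $E(\mathbf K)$ meets $S_\epsilon$, then for each $l\le H$ the span in block $l$ passes within $2/R_{l+1}$ of some $z\in\mathcal N_l$. This distance is at most $\delta_l\|z\|$, where $\delta_l=4R_l/R_{l+1}$.

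By Dasgupta & Gupta (2003, Lemma 2.2), the squared projection of a unit vector onto a random $r$-dimensional subspace of $\mathbb R^n$ is at most $\beta r/n$ with probability at most $(e\beta)^{r/2}$, for $r<n$ and $\beta<1$. Apply this to the orthogonal complement of the first $\lfloor n/2\rfloor$ bases. Their span passes within $\delta_l\|z\|$ of a fixed $z$ with probability at most $(3\delta_l)^{n/2}$.

The probability that this happens for any block and any net point is at most

$$\sum_{l\le H}(5R_l^4)^n(3\delta_l)^{n/2}=\sum_{l\le H}\big(300/R_l^2\big)^{n/2}<\tfrac12.$$

Outside this event, every allocation that meets $S_\epsilon$ has $K_l\ge n/2$ for all $l\le H$. Therefore

$$b(S_\epsilon)\ge Hn/2\ge c\,m\min\{L,\Lambda\}.$$

Since $L\le m\min\{L,\Lambda\}$ in the present case, the theorem follows. ∎
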